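# Learning Pattern Database Heuristics: Admissibility Cuts the Sample Complexity from $m$ to $m^2/n$

Claude

*Autonomous unpublished manuscript*

## Abstract

A heuristic learned from a pattern database (PDB) with $m$ entries is known to generalize from about $m$ solved instances, whether or not it is admissible. We ask whether admissibility also makes a heuristic harder to overfit. On pseudorandom permutation puzzles it does, by a polynomial factor. Let the puzzle have $n$ states and $b$ moves, let every instance need at least $d$ moves, and count the last $f$-layer of the search in full. For heuristics that overestimate at most $k$ entries, the sample complexity of IDA\* search effort is $\tilde\Theta(1+k+m^2/b^d)$. At typical depths this is $\tilde\Theta(1+k+m^2/n)$. For A\*, the bound with $k=0$ holds for consistent heuristics, and for all admissible heuristics when effort is measured up to polylogarithmic factors. Without admissibility, $\tilde\Theta(m)$ instances are needed. In particular, when $m\le\sqrt n$, admissibility reduces the number of training instances from nearly linear in $m$ to polylogarithmic.

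## 1 Introduction

A\* (Hart et al., 1968) and IDA\* (Korf, 1985) return shortest paths when their heuristic is *admissible*, meaning that it never exceeds the distance to the goal. For puzzles, such heuristics commonly come from pattern databases (Culberson & Schaeffer, 1998; Korf, 1997), which tabulate distances in a smaller abstract puzzle. The tables are large, so several authors have replaced them with learned models (Samadi et al., 2008; Li et al., 2022). Futuhi & Sturtevant (2026) train networks that overestimate only a tiny fraction of the entries.

A heuristic that is selected or validated on solved instances may be slower on new ones. Sakaue & Oki (2022) showed that $\tilde O(n)$ instances rule this out on unit-cost graphs with $n$ states. Futuhi & Sturtevant (2026) lowered this to $\tilde O(m)$ for heuristics defined on $m$ abstract states. Both bounds apply equally to heuristics that overestimate everywhere. This raises the question: *Does an admissible heuristic need fewer training instances than an inadmissible one?*

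We answer it for puzzles that satisfy a pseudorandomness condition, which we verify for random puzzles. First, we show that the effort of a nearly admissible heuristic on all deep instances can be approximately described with far fewer bits than the heuristic itself. Each additional move of solution depth divides the main term by the branching factor, and each overestimated entry adds about one training instance. Once $m$ is a little below $\sqrt n$, a single number computed from the table predicts the effort of every deep instance up to polylogarithmic factors.

Second, we prove matching lower bounds. They show that the earlier $\tilde O(m)$ bound is tight for unrestricted heuristics, and also for admissible heuristics on shallow instances. The improvement therefore requires both admissibility and depth.

## 2 Background

A puzzle has a set $V$ of $n$ states, a goal $z$, and a constant number $b\ge2$ of unit-cost moves. An instance is a start state. A *word* $w$ is a sequence of moves, $w_{\le j}$ is its prefix of length $j$, and $vw$ is the result of applying $w$ to $v$. The word *solves* $v$ if $vw=z$.

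We write $\mathrm{dist}(S,S')$ for the length of a shortest directed path from $S$ to $S'$, and $B_r(S)$ for the vertices within distance $r$ from $S$. The *depth* of $v$ is $h^*(v)=\mathrm{dist}(v,z)$, and $D=\max_v h^*(v)$ is assumed finite. Let $W_t(u,v)$ count the words of length $t$ from $u$ to $v$, and let $W_{\le t}=\sum_{j\le t}W_j$.

**Assumption 1 (Permutation puzzle).** Each move permutes $V$ and also permutes a set $A$ of $m\ge2$ abstract states. A map $\phi$ from $V$ onto $A$ satisfies $\phi(vw)=\phi(v)w$.

The *fibers* $\phi^{-1}(a)$ then have equal size. We use the graph notation above in both $V$ and $A$.

**Abstraction-Based Heuristics.** The PDB is $p(a)=\mathrm{dist}(a,\phi(z))$. Let $\ell$ be its largest value and $\ell'$ the diameter of $A$. As in the classifiers of Futuhi & Sturtevant (2026), a *heuristic* is a map $h:A\to\{0,\dots,\ell\}$, evaluated at $\phi(v)$. We require $h(\phi(z))=0$.

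An *overestimate* is an entry with $h(a)>p(a)$, and $\mathcal H_k$ is the class of heuristics with at most $k$ overestimates, for $0\le k\le m$. Running an abstract solution backwards from $z$ gives a state in $\phi^{-1}(a)$ of depth $p(a)$. Hence $\mathcal H_0$ is exactly the admissible class. It contains the class $\mathcal H_{\rm con}$ of *consistent* heuristics, which drop by at most one per move.

**Search Algorithms.** A\* selects a state of least $f=g+h$ from OPEN, reopens a state when its $g$-cost improves, and stops when it selects $z$.

**Assumption 2 (Ties).** A\* breaks ties by a fixed order on $V$ in which $z$ comes last.

A word $w$ is *$c$-open* from $a$ if $j+h(aw_{\le j})\le c$ for all $0\le j\le|w|$. Let $Y_h(a,c)$ count these words. Let $R_h(s,c)$ count the distinct states $sw$ with $w$ $c$-open from $\phi(s)$. The *threshold* $\theta_h(s)$ is the least $c$ for which some $c$-open word solves $s$.

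**Performance measure.** The effort $X_h(s)$ of A\* is the number of distinct states it selects. The effort of IDA\* is $Y_h(s)=Y_h(\phi(s),\theta_h(s))$, the size of its last iteration when run to completion. The following lemma is essentially due to Dechter & Pearl (1985).

**Lemma 1.** Let $\theta=\theta_h(s)$. Under any tie-breaking rule,
$$R_h(s,\theta-1)\le X_h(s)\le R_h(s,\theta)\le Y_h(s).$$
If $h$ is admissible, then $\theta=h^*(s)$, and Assumption 2 gives $X_h(s)=R_h(s,\theta)$.

**Pseudorandom Puzzles.** Our last assumption says that words spread out and that distances are nearly as short as the number of moves allows.

**Assumption 3 (Pseudorandomness).** For some $\kappa\ge\max\{b,\log_2 n\}$:

- (a) For all $t$, $W_t\le\kappa(1+b^t/n)$ on $V$, and $W_t\le\kappa(1+b^t/m)$ on $A$.
- (b) If $S,S'\subseteq A$ each have $K\ge1$ elements, then $b^{\mathrm{dist}(S,S')}\le\kappa m/K$.
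- (c) $b^D\le\kappa n$.

A *random puzzle* is a random lift (Amit & Linial, 2002) of a random abstract graph. The moves act on $A$ by independent uniform permutations. On $V=A\times\{1,\dots,q\}$, move $i$ sends $(a,x)$ to $(ai,\pi_{a,i}(x))$, where the $\pi_{a,i}$ are independent uniform permutations. The goal is fixed in advance.

**Theorem 1.** Fix $\alpha>0$ and suppose $m,q\ge n^\alpha$. With probability $1-o(1)$, a random puzzle satisfies Assumption 3 with $\kappa=(\log n)^{C}$, where $C$ depends only on $b$ and $\alpha$.

From now on Assumptions 1–3 hold, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\kappa$. They imply
$$m/b<b^\ell\le b^{\ell'}\le\kappa m,\qquad D,\ell'=\tilde O(1),\qquad \mu:=\max_{u,v\in V}W_{\le D}(u,v)=\tilde O(1).$$
Consequently
$$R_h(s,c)\ge Y_h(\phi(s),c)/\mu\qquad(c\le D).\tag{1}$$
In particular, $Y_h/\mu\le X_h\le Y_h$ for admissible $h$.

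**Preliminaries for Sample Complexity Analysis.** Fix $d\ge\ell$ with $b^d\le n/2$, and set
$$\Pi_d=\{s:h^*(s)\ge d\},\qquad Q=1+m^2/b^d.$$
Fewer than $b^d$ states lie outside $\Pi_d$. Taking $b^d$ close to $n/\kappa$ therefore covers almost every start and gives $Q=\tilde\Theta(1+m^2/n)$.

Because effort varies over many orders of magnitude, we use a multiplicative form of the fat-shattering dimension (Kearns & Schapire, 1994).

**Definition 1.** Let $Z\in\{X,Y\}$ and $\Gamma\ge2$. A set $S\subseteq\Pi_d$ is *$\Gamma$-shattered* by $\mathcal H$ if there are levels $T_s>0$ with the following property. For every $I\subseteq S$, some $h\in\mathcal H$ has $Z_h(s)\ge\Gamma T_s$ on $I$ and $Z_h(s)\le T_s$ on $S\setminus I$. The largest size of such a set is $\dim_\Gamma(Z,\mathcal H)$.

## 3 Sample Complexity Analysis

Our main result determines this dimension. Proofs are in the appendix.

**Theorem 2.** For margins $\Gamma\le\kappa^{O(1)}$, the following bounds hold.

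| Search | Heuristics | Margin | $1+\dim_\Gamma$ |
|---|---|---|---|
| A\* | unrestricted | $\Gamma\ge2$ | $\tilde\Theta(m)$ |
| A\* | admissible | $\Gamma\ge2\mu$ | $\tilde\Theta(1+m^2/b^d)$ |
| A\* | consistent | $\Gamma\ge2$ | $\tilde\Theta(1+m^2/b^d)$ |
| IDA\* | at most $k$ overestimates | $\Gamma\ge2$ | $\tilde\Theta(1+k+m^2/b^d)$ |

### 3.1 Upper bounds

A heuristic affects effort in two ways: it sets the threshold, and it determines how much lies below the threshold. Admissible entries have no effect on the first.

**Lemma 2.** The function $\theta_h$ is determined by the locations and values of the overestimates of $h$. Moreover, $h^*\le\theta_h\le h^*+\ell$.

The second effect is weakened by averaging. Since $h\le\ell$, nothing is pruned in the first $c-\ell$ moves. For $0\le t\le c-\ell$, splitting words after $t$ moves gives
$$Y_h(a,c)=\sum_{j<t}b^j+\sum_{u\in A}W_t(a,u)\,Y_h(u,c-t).\tag{2}$$
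Apply (2) at every length up to $t$, and use that $Y_h(u,\cdot)$ is nondecreasing. This yields
$$\sum_{u\in A}W_{\le t}(a,u)\,Y_h(u,c-t)\le(t+1)\,Y_h(a,c).\tag{3}$$

Thus each instance sees the heuristic only through a sum of $b^t$ terms. We show that about $m/b^t$ well-chosen terms approximate all these sums at once.

**Theorem 3.** For $0<\eta\le1$, there is a family of $\exp(\tilde O(k+Q/\eta^2))$ functions such that, for each $h\in\mathcal H_k$, one of them is within a factor $e^{\eta}$ of $Y_h$ everywhere on $\Pi_d$. The same holds, with $k=0$, for $X_h$ and $h\in\mathcal H_{\rm con}$.

**Corollary 1.** Let $u_h(s)=\psi(\ln Y_h(s))$, where $\psi$ is 1-Lipschitz. Draw $s_1,\dots,s_N$ independently from any distribution on $\Pi_d$. With probability at least $1-\delta$, every $h\in\mathcal H_k$ satisfies
$$\Bigl|\frac1N\sum_{i=1}^N u_h(s_i)-\mathbb E\,u_h\Bigr|=\tilde O\left(\ln(2N)\sqrt{\frac{k+Q+\ln(1/\delta)}{N}}\right).$$
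With $X$ in place of $Y$ and $k=0$, the bound holds over $\mathcal H_{\rm con}$. It holds over $\mathcal H_0$ with an additional term $2\ln\mu$.

These utilities include log-effort and normalized effort under a timeout $H$, namely $\min\{Y_h,H\}/H$. For the search exponent $\ln X_h/\ln n$ on a random puzzle, the additional term becomes $O(\log\log n/\log n)$, which tends to zero. The bound applies to networks of any size. The value of $k$ can be found by one pass over the PDB, without solving any instance.

### 3.2 Below the square root

When the unpruned part of the search covers the whole abstract graph, the start matters only through its depth. Define
$$\Lambda_h=m^{-2}\sum_{u\in A}Y_h(u,\ell).$$

**Theorem 4.** If $h$ is admissible and $b^{h^*(s)}>\kappa^2m^2$, then $Y_h(s)$ and $X_h(s)$ are both $\tilde\Theta(\Lambda_h b^{h^*(s)})$. This holds under every tie-breaking rule.

The recursion $Y_h(a,c)=\mathbb I(h(a)\le c)\,\bigl(1+\sum_iY_h(ai,c-1)\bigr)$ computes $\Lambda_h$ in $O(m\ell)$ arithmetic operations. Within any class of admissible heuristics, a minimizer of $\Lambda_h$ is therefore optimal up to a factor $\tilde O(1)$ on all these instances simultaneously. Choosing it requires no training instances.

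### 3.3 Lower bounds

**Theorem 5.** There is a constant $C$ such that, for $Z\in\{X,Y\}$ and every $\Gamma\ge2$,
$$\dim_\Gamma(Z,\mathcal H_{\rm con})\ge\Bigl\lfloor\frac{m^2}{\kappa^C\Gamma^2b^d}\Bigr\rfloor,\qquad \dim_\Gamma(Z,\mathcal H_k)\ge\Bigl\lfloor\frac{k}{\kappa^C\Gamma}\Bigr\rfloor.$$
All levels $T_s$ can be taken equal, and the bounds hold under every tie-breaking rule.

These bounds limit any learner that selects from a given class. Take a shattered set of even size $J$, and the class of witnessing heuristics that are fast on exactly half of it. Let the distribution be uniform on a random half. After at most $J/4$ samples, every instance still lies in the support with conditional probability at least $1/3$. The learner's choice is thus slow on at least a third of the distribution in expectation, although some member of the class is always fast.

With slightly fewer than $m^2/n$ instances, an admissible heuristic can match the PDB on the training set and be nearly useless elsewhere.

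**Theorem 6.** There is a constant $C$ such that, for any starts $s_1,\dots,s_N$ with $1\le N\le m^2/(\kappa^Cn)$, some admissible $h$ has
$$X_h(s_i)=X_p(s_i)=\tilde O(n/m)\quad\text{for every } i,$$
while $X_h(s)=\tilde\Omega(n)$ for at least three quarters of all starts $s$.

**Remarks on the size of the improvement.** For the 8-corner and 7-edge Rubik's Cube PDBs, $m$ is about $9\times10^7$ and $5\times10^8$, while $m^2/n$ is about $2\times10^{-4}$ and $6\times10^{-3}$. The overestimation rates reported by Futuhi & Sturtevant (2026) correspond to $k\approx26$ and $k\approx10^4$. These figures only illustrate the leading terms. The cube has inverse moves and short relations, and we do not claim that it satisfies Assumption 3 with a useful $\kappa$.

## 4 Conclusion and Future Work

On pseudorandom puzzles, admissibility protects against overfitting as well as against suboptimal solutions. A few overestimates can delay the end of one chosen search. Admissible entries act only through sums shared by many instances. At typical depths, this lowers the sample complexity from $\tilde\Theta(m)$ to $\tilde\Theta(1+m^2/n)$.

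Three extensions remain open. The first is to obtain constant margins, and the dependence on $k$, for A\* with inconsistent heuristics. The second is to treat arbitrary tie-breaking outside the range of Theorem 4. The third is to allow inverse moves with move pruning.

# Appendix

## A Related Work

Sakaue & Oki (2022) prove a pseudo-dimension bound of $O(n\log n)$ for A\* with small integer costs, and an $\Omega(n)$ lower bound when edges vary between instances. Futuhi & Sturtevant (2026) obtain $O(m\log n)$ for PDB heuristics, and $O(m)$ for a bounded number of heuristic values. These results cover arbitrary bounded utilities. Ours concern search effort on pseudorandom puzzles. Balcan et al. (2020) also use sup-norm approximation to sharpen generalization bounds for algorithm configuration. Recent methods for learning admissible or empirically admissible heuristics include Barral et al. (2026) and Sahay (2026).

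Korf (1997) estimated the effort of PDB search as $n/m$. Korf et al. (2001) predict the size of a complete IDA\* iteration for a fixed consistent heuristic at large depth. Zahavi et al. (2010) extend the prediction to inconsistent heuristics. They also observe that single starts become predictable once the distribution of heuristic values in the search tree has converged. Theorem 4 is a quantitative form of that observation. Theorem 3 controls all heuristics simultaneously, including at depths where convergence has not occurred.

Lemma 3 follows the strategy of code sparsification: set aside the support of light rows and sample the rest (Khanna et al., 2024; Brakensiek & Guruswami, 2025). Appendix D uses edge-exposure methods in the style of Bollobás & Fernandez de la Vega (1982), Broder & Shamir (1987), and Lubetzky & Sly (2010).

## B Proofs of the upper bounds

**Proof of Lemma 2.** Let $w$ solve $s$, and put $a_j=\phi(s)w_{\le j}$. If $a_j$ is not an overestimate, then $j+h(a_j)\le j+p(a_j)\le|w|$, with equality at $j=|w|$. So the least $c$ for which $w$ is $c$-open is the maximum of $|w|$ and the values $j+h(a_j)$ at overestimates. Minimizing over $w$ proves both claims. ∎

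**Proof of Lemma 1.** Let $v_0,v_1,\dots$ be the states along a $c$-open word from $s$. At any iteration, consider the first $v_j$, if there is one, that has not yet been expanded with $g\le j$. Its current $g$-cost is at most $j$. Because A\* reopens states, it lies in OPEN with $f\le c$. Applying this to a $\theta$-open solution shows that every selection has $f\le\theta$.

Whenever a $g$-cost is assigned, record the word that produced it. Each proper prefix of that word was the recorded word of an earlier selection. The recorded word of any selection is therefore $\theta$-open, which gives $X_h(s)\le R_h(s,\theta)\le Y_h(s)$.

The goal's word is not $(\theta-1)$-open, so some selection has $f=\theta$. By the first paragraph, all states on $(\theta-1)$-open words have been expanded by then.

If $h$ is admissible, the proof of Lemma 2 gives $\theta=h^*(s)$. The goal is selected with $f=\theta$, and by Assumption 2 no other state in OPEN then has $f\le\theta$. A $\theta$-open word can visit $z$ only at its end. Hence all states on such words are selected. ∎

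For the next two proofs, set $t=\min\{d-\ell,\ell\}$ and $K=\lceil\kappa m/b^t\rceil$. The bounds on $b^\ell$ give $K=\tilde O(Q)$. By Assumption 3(b), any two $K$-element subsets of $A$ are at distance at most $t$.

**Lemma 3.** Let $r\ge t$ and $0<\varepsilon\le1$. Suppose $M:V\times A\to[0,1]$ satisfies $M(s,u)=0$ whenever $u\notin B_r(\phi(s))$. There is a family of $\exp(\tilde O(Q/\varepsilon^2))$ functions such that, for every $U\subseteq A$, some member $F$ satisfies
$$\Bigl|F(s)-\sum_{u\in U}M(s,u)\Bigr|\le\varepsilon\,|U\cap B_r(\phi(s))|\qquad\text{for all }s\in V.$$

*Proof.* Start with $U_0=U$. While $|U_i|>2K$, call $a\in A$ *light* if $|U_i\cap B_r(a)|<|U_i|/(2K)$. There are fewer than $K$ light states. Otherwise the balls around $K$ of them would miss more than $|U_i|/2>K$ elements of $U_i$, contradicting the choice of $K$.

Let $U_{i+1}$ be the part of $U_i$ covered by the balls around light states. Then $|U_{i+1}|\le|U_i|/2$, so there are at most $\kappa$ rounds.

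In round $i$, draw $u_1,\dots,u_P$ independently and uniformly from $U_i$. Estimate the sum over $U_i\setminus U_{i+1}$ without bias by
$$\frac{|U_i|}{P}\sum_{j:\,u_j\notin U_{i+1}}M(s,u_j).$$
If $\phi(s)$ is light, both the sum and the estimate are zero. Otherwise let $x=|U_i\cap B_r(\phi(s))|\ge|U_i|/(2K)$. The estimate has mean at most $x$ and summands in $[0,|U_i|/P]$. By Bernstein's inequality, its error exceeds $\varepsilon x/\kappa$ with probability at most
$$2\exp\Bigl(-\frac{\varepsilon^2xP}{3\kappa^2|U_i|}\Bigr)\le2\exp\Bigl(-\frac{\varepsilon^2P}{6\kappa^2K}\Bigr).$$
For $P=\lceil6\kappa^2K\ln(4n)/\varepsilon^2\rceil$, some draw works for all $s$.

Let $F$ be the sum of these estimates plus the exact sum over the last set. Its error is as claimed. It is specified by the sizes $|U_i|$, the retained samples, and the last set, which together take $\tilde O(K/\varepsilon^2)$ bits. ∎

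**Proof of Theorem 3.**

*IDA\*.* Record the overestimates, using $\tilde O(k)$ bits. By Lemma 2, this determines $\theta_h$, whose values on $\Pi_d$ lie in $[d,D+\ell]$. It remains to approximate $Y_h(\cdot,c)$ for each of these $\tilde O(1)$ thresholds.

Fix $c$. The integers $Y_h(u,c-t)$ are less than $2b^c$, so their binary expansions
$$Y_h(u,c-t)=\sum_i2^i\,\mathbb I(u\in U^{(i)})$$
involve $\tilde O(1)$ sets $U^{(i)}$. Since $t\le\ell$, we have $W_t\le2\kappa^2$ on $A$. Apply Lemma 3 to each $U^{(i)}$ with $r=t$ and $M(s,u)=W_t(\phi(s),u)/(2\kappa^2)$, and substitute the estimates into (2). With $a=\phi(s)$, inequality (3) bounds the total error by
$$2\kappa^2\varepsilon\sum_{u\in B_t(a)}Y_h(u,c-t)\le2\kappa^2\varepsilon(t+1)\,Y_h(a,c).$$
Taking $\varepsilon=\eta/(4\kappa^2(t+1))$ gives relative error at most $\eta/2$, hence a factor of at most $e^\eta$.

*Consistent A\*.* Here $f$ is nondecreasing along words. By Lemma 1, a state $v$ is selected exactly when $\mathrm{dist}(s,v)+h(\phi(v))\le c$, where $c=h^*(s)$. Writing $L_r(s,u)=|B_r(s)\cap\phi^{-1}(u)|$, we obtain
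$$X_h(s)=\sum_{j=0}^{\ell}\ \sum_{u:\,h(u)=j}L_{c-j}(s,u).$$
Every radius $r=c-j$ lies in $[t,D]$, and $L_r(s,u)>0$ exactly when $u\in B_r(\phi(s))$.

We claim that all positive entries of $L_r$ are $\tilde\Theta(1+b^r/m)$. The upper bound follows from Assumption 3(a). For $r<\ell'$, the lower bound holds because the entries are integers. For $r\ge\ell'$, each word of length $r-\ell'$ extends to a word of length at most $r$ ending over $u$. Thus $L_r(s,u)\ge b^{r-\ell'}/\mu\ge b^r/(\kappa\mu m)$, proving the claim.

For every $c$ and $j$, apply Lemma 3 to $U=h^{-1}(j)$ and $M=L_r/\max L_r$. By the claim, each inner sum is approximated with relative error $\tilde O(\varepsilon)$. A suitable $\varepsilon=\tilde\Omega(\eta)$ finishes the proof. ∎

**Proof of Corollary 1.** We use the standard chaining bound (Wainwright, 2019, Chapters 4 and 5). Suppose a class takes values in an interval of length $H\ge1$ and has sup-norm covering numbers $\mathcal N(\eta)$. With probability at least $1-\delta$, its uniform deviation is
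$$O\Bigl(\frac1N+\frac1{\sqrt N}\int_{1/N}^{H}\sqrt{\ln\mathcal N(\eta)}\,d\eta+H\sqrt{\frac{\ln(2/\delta)}N}\Bigr).$$
Here $H=\tilde O(1)$, since $1\le X_h\le Y_h\le2b^{D+\ell}$. Theorem 3 gives $\ln\mathcal N(\eta)=\tilde O((k+Q)/\eta^2)$ on the whole range of integration, which proves the first two claims. For admissible $h$, replacing $Y_h$ by $X_h$ changes each utility by at most $\ln\mu$. ∎

**Proof of Theorem 4.** Let $\ell+\ell'\le c\le D$ and $j=c-\ell$. Put $\sigma=m^2\Lambda_h$, and note that $\sigma\ge m$ because the empty word is $\ell$-open.

Since $b^j>m/b$, equation (2) and Assumption 3(a) give $Y_h(a,c)=\tilde O(b^j\sigma/m)$. Conversely, every word of length $j-\ell'$ can be extended to reach any $u$ within $j$ moves, so $W_{\le j}(a,u)\ge b^j/(\kappa m)$. By (3), $Y_h(a,c)=\tilde\Omega(b^j\sigma/m)$. Hence $Y_h(a,c)=\tilde\Theta(\Lambda_hb^c)$.

The hypothesis implies $h^*(s)>\ell+\ell'$. Apply the estimate at $c=h^*(s)$ and $c=h^*(s)-1$, and use Lemma 1 and (1). ∎

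## C Proofs of the lower bounds

We use two counting facts. First, when $b^r\le n$, at most $2\kappa$ words of length $r$ join any two states. Second, a word with $|w|+p(aw)\le c$ is a prefix of a word of length at most $c$ from $a$ to $\phi(z)$. For $c\le D$, this gives
$$\#\{w:|w|+p(aw)\le c\}\le(c+1)\,W_{\le c}(a,\phi(z))=\tilde O(1+b^c/m).\tag{4}$$

**Proof of Theorem 5.**

*Choosing the instances.* Let $\Sigma$ consist of the $b^d$ shallowest states of $\Pi_d$, and let $d'$ be their largest depth. We claim that $b^{d'}=\tilde O(b^d)$. Take the least $j$ with $b^j\ge4\kappa b^d$. If $b^j\le n$, at least $2b^d$ states have depth at most $j$, so $d'\le j$. Otherwise $b^{d'}\le\kappa n<\kappa b^j$.

Each word solves exactly one state. So for uniform $s\in\Sigma$ and any $a\in A$,
$$\Pr[\phi(s)=a]\le W_{\le d'}(a,\phi(z))/b^d=\tilde O(1/m).\tag{5}$$

Choose $T=\tilde\Theta(b^d/m)$ bounding the count in (4) for $c=d'$ and all $a$. Let $r$ be least with $b^r\ge4\kappa\Gamma T$, so that $b^r=\tilde O(\Gamma b^d/m)$. If $r\ge d$, then $m=\tilde O(\Gamma)$, and both claimed bounds are zero for large $C$. Assume therefore that $r<d$.

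Call $s$ *fast* if $Y_h(s)\le2T$. Call it *slow* if every word of length $r$ is $(\theta_h(s)-1)$-open. By Lemma 1 and the first counting fact, both efforts are at most $2T$ in the first case and at least $2\Gamma T$ in the second.

Draw $s_1,\dots,s_J$ independently and uniformly from $\Sigma$, and put $a_i=\phi(s_i)$. In each construction below, every index is *good* with probability at least $1/2$. For each set $I$ of good indices, a heuristic $h_I$ makes those in $I$ slow and the other good indices fast. Some outcome has at least $J/2$ good indices. Their instances are then distinct and $\Gamma$-shattered.

*Consistent heuristics.* Let $G_i=B_r(a_i)$ and define
$$h_I(a)=\min\Bigl\{p(a),\ d-1-r+\mathrm{dist}\Bigl(a,\bigcup_{i\in I}G_i\Bigr)\Bigr\},$$
with $h_\emptyset=p$. Both terms are nonnegative and drop by at most one per move, so $h_I\in\mathcal H_{\rm con}$. For $i\in I$, every word of length $r$ is $(d-1)$-open from $a_i$, so $s_i$ is slow.

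Let $r'=d'-d+1+r$, so that $b^{r'}=\tilde O(b^r)$. Let $\xi_i$ count the prefixes of words of length at most $r'$ from $a_i$ to $\bigcup_{j\ne i}G_j$. For $i\notin I$, every $d'$-open word from $a_i$ is counted by (4) or by $\xi_i$. Hence $Y_{h_I}(s_i)\le T+\xi_i$.

Call $i$ good if $\xi_i\le T$. A fixed word permutes $A$, and $a_i$ is independent of the other samples. Thus (5) gives
$$\mathbb E\,\xi_i\le(r'+1)\cdot2b^{r'}\cdot2Jb^r\cdot\tilde O(1/m)=\tilde O(J\Gamma^2T^2/m).$$
This is at most $T/2$ when $J\le m^2/(\kappa^{C'}\Gamma^2b^d)$ for a large constant $C'$. Markov's inequality then gives the required probability.

*Heuristics with overestimates.* Put $c=r+\ell$, so that $b^c=\tilde O(\Gamma b^d)$. Every solution of $s_i$ has at least $d\ge r+1$ moves. Define
$$E_i=\{a_iw_{\le r+1}:w\text{ solves }s_i,\ |w|\le c\}.$$
By Assumption 3(a), $|E_i|\le W_{\le c}(s_i,z)=\tilde O(\Gamma)$.

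If $u\in E_i$, then $s_i$ is solved by $r+1$ moves followed by a word of length less than $\ell$ from $u$ to $\phi(z)$. Each word solves only one state, so for fixed $u$,
$$\Pr[u\in E_i]\le b^{r+1}\,W_{\le\ell}(u,\phi(z))/b^d=\tilde O(\Gamma/m).$$

Fix an optimal path for every state, and let $P_j$ be the abstract image of the path for $s_j$. Call $i$ good if $E_i$ avoids $\phi(z)$ and every $P_j$ with $j\ne i$. By independence, this fails with probability $\tilde O(J\Gamma/m)$. For $J\le k/(\kappa^{C'}\Gamma)$, the failure probability is at most $1/2$ and $\sum_i|E_i|\le k$.

Let $h_I$ equal $\ell$ on $\bigcup_{i\in I}E_i$ and $p$ elsewhere. Then $h_I\in\mathcal H_k$.

For $i\in I$, every solution of length at most $c$ has $f=c+1$ after $r+1$ moves, so $\theta_{h_I}(s_i)>c$. All words of length $r$ are $c$-open, so $s_i$ is slow.

For good $i\notin I$, we have $h_I=p$ on $P_i$, so the threshold is $h^*(s_i)\le d'$. Since $h_I\ge p$, inequality (4) shows that $s_i$ is fast. ∎

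**Proof of Theorem 2.** The lower bounds follow from Theorem 5 and the inclusion $\mathcal H_{\rm con}\subseteq\mathcal H_k$. The first upper bound holds because there are at most $(\ell+1)^m$ heuristics.

For the others, use Theorem 3 with $\eta=1/3$. Two heuristics assigned the same approximating function have efforts within a factor $e^{2/3}<2$. For admissible A\*, the approximation of $Y$ and (1) give a factor less than $2\mu$. Such heuristics cannot witness different subsets of a shattered set. So $2^{\dim_\Gamma}$ is at most the size of the family. ∎

**Proof of Theorem 6.** Let $U$ contain every abstract state reached from some $\phi(s_i)$ by a word that is $h^*(s_i)$-open for $p$, together with the successors of those states. By (4), $|U|=\tilde O(Nn/m)$.

Set $h=p$ on $U$ and $h=0$ elsewhere. By induction on word length, $h$ and $p$ have the same $h^*(s_i)$-open words from $\phi(s_i)$. Lemma 1 and (4) give the first claim.

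For large $C$, the hypothesis forces $n\ge8$. Let $r$ be largest with $b^r\le n/8$, and draw $s$ uniformly from $V$. Then $h^*(s)\ge r$ with probability at least $7/8$.

Each abstract state along a fixed word is uniformly distributed. The expected fraction of words of length $r$ that visit $U$ is thus at most $(r+1)|U|/m$, which is at most $1/16$ for large $C$. With probability at least $7/8$, half or more of these words avoid $U$ and are therefore $r$-open. When both events occur, $X_h(s)\ge b^r/(4\kappa)=\tilde\Omega(n)$. ∎

## D Proof for random puzzles

**Proof of Theorem 1.** We view $A$ as a random lift of the one-vertex graph, with fiber size $m$. Conditional on $A$, the graph $V$ is a random lift of $A$, with fiber size $q$. When an edge is exposed from its tail, its head is uniform among the vertices of the target fiber that have no exposed incoming edge for that move. An exposure is a *collision* if its head was already discovered.

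**Step 1: Short words.** Let $t_0$ be largest with $b^{t_0}\le m^{1/5}$. Breadth-first search to depth $t_0$ from $a\in A$ exposes $O(m^{1/5})$ edges. It has two or more collisions with probability $O(m^{-6/5})$. So with probability $1-o(1)$, every such search exposes a tree plus at most one edge.

A walk from $a$ to $a'$ in this graph is determined by how often it uses the extra edge. Hence $W_t\le t+1$ on $A$ for $t\le t_0$. The same holds on $V$, since $W_t(u,v)\le W_t(\phi(u),\phi(v))$.

**Step 2: Part (a).** We apply the following argument first to $A$ and then to $V$. Let the lift have $\nu$ vertices and fiber size $q_0$. Suppose its base graph satisfies $W_t\le\kappa_0(1+b^tq_0/\nu)$, with $\kappa_0$ polylogarithmic. For the one-vertex graph, $\kappa_0=1$.

Put $L=\lceil\log_2n\rceil$ and $J=4L$, and let $t_1$ be largest with $b^{t_1}\le\nu/(\kappa_0L^4)$. Fix $1\le t\le t_1$, vertices $u,v$, and $J$ words of length $t$ joining their images in the base graph. Expose the corresponding walks from $u$ in order. Let $U_j$ consist of $u$, $v$, and the vertices of the first $j$ walks.

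Suppose walk $j$ visits a vertex outside $U_{j-1}$ and ends at $v$. It must then expose an edge from outside $U_{j-1}$ into $U_{j-1}$. This has conditional probability at most
$$t(Jt+2)/(q_0-Jt)=O(L^3/q_0).$$
Multiplying by the number of choices for one word gives $O(\kappa_0L^3/q_0+1/L)\le1/2$. The probability that this happens for all $J$ walks, for some $u,v,t$ and some choice of words, is thus at most $n^2L2^{-J}=o(1)$.

Outside that event, greedy selection shows that all walks of length $t$ from $u$ to $v$ lie within $Jt+2$ vertices. Let $M_t$ be the largest entry of $W_0,\dots,W_t$. Splitting walks at their midpoint gives
$$M_t\le(Jt+2)\,M_{\lceil t/2\rceil}^2\qquad(t\le t_1).$$
Since $t_1/t_0=O(1/\alpha)$, a bounded number of iterations reaches Step 1. So $M_{t_1}$ is polylogarithmic. For $t>t_1$, we have $W_t\le b^{t-t_1}M_{t_1}$, which proves (a).

**Step 3: Growth of sets in $A$.** Friedman (2008) proves that the $2b$-regular multigraph defined by $b\ge2$ uniform permutations has second eigenvalue at most $2\sqrt{2b-1}+o(1)$, with probability $1-o(1)$. It is therefore an edge expander. In the directed graph, equally many edges enter and leave any set. So there is a constant $\gamma>0$ such that every $S$ with $|S|\le m/2$ has at least $\gamma|S|$ successors and at least $\gamma|S|$ predecessors outside $S$.

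Now fix $S$ with $|S|=K$, and an integer $x$ with $K\le x\le m/2$. Run breadth-first search from $S$. Each of its first $bx$ exposures is a collision with conditional probability at most $(K+bx)/(m-x)\le4bx/m$. By a Chernoff bound, there are more than $8b^2x^2/m+4K\ln m$ collisions with probability at most $m^{-4K}$.

A union bound over $S$ and $x$ shows that, with probability $1-o(1)$,
$$|B_{j+1}(S)|\ge bx-8b^2x^2/m-4K\ln m\qquad\text{whenever }x=|B_j(S)|\le m/2.$$
While $K\ln^2m\le x\le m/\ln m$, each step multiplies the size by at least $b(1-O(1/\ln m))$. Expansion by $1+\gamma$ crosses the two remaining ranges in $O(\log\log m)$ steps. Hence every $K$-element set satisfies
$$|B_{r_K}(S)|>m/2,\qquad r_K=\log_b(m/K)+O(\log\log m).\tag{6}$$

**Step 4: Joining two balls.** In either lift, fix sets $S,S'$ and radii $r,r'$. Let $F$ be the set of vertices whose distance to $S'$ is exactly $r'$. Let $\beta(x)$ be the fraction that $F$ occupies of the fiber entered from $x$ by move 1. We claim that
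$$\Pr\Bigl[\mathrm{dist}(S,S')>r+r'+1\ \text{ and }\sum_{x\in B_r(S)}\beta(x)\ge\lambda\Bigr]\le e^{-\lambda}.\tag{7}$$

First search backwards from $S'$, exposing the incoming edges of vertices at distance less than $r'$. This determines $F$ without exposing any edge into $F$. Then expose the outgoing edges of $B_r(S)$ in breadth-first order, stopping on meeting the backward ball of radius $r'$.

Until stopping, all these edges are new and all incoming edges of $F$ remain unexposed. So move 1 from $x$ enters $F$ with conditional probability at least $\beta(x)$. Since $(1-\beta)e^\beta\le1$, the quantity $\mathbb I(\text{not stopped})\exp(\sum\beta(x))$, with the sum over processed vertices, is a supermartingale. Markov's inequality gives (7).

**Step 5: Part (b).** Choose $r'=O(\log\log m)$ with $\gamma(1+\gamma)^{r'-1}\ge12\ln m$. Let $S,S'\subseteq A$ have size $K$, and take $r=r_K$.

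On the events of Step 3, there are two cases. If the backward ball of radius $r'$ has more than $m/2$ vertices, it meets $B_r(S)$ by (6). Otherwise $|F|\ge12K\ln m$, and the sum in (7) is at least $6K\ln m$. The probability that some pair in the second case has distance greater than $r_K+r'+1$ is at most $\sum_Km^{2K}m^{-6K}=o(1)$. This proves (b).

**Step 6: Part (c).** Condition on an abstract graph satisfying (a) and (b), and put $r=\lfloor\log_bq\rfloor+\ell'$. Then $b^r\le n\,\mathrm{polylog}(n)$. When (a) holds on $V$, at most $\mu'=\mathrm{polylog}(n)$ words of length at most $r$ join any two states.

Every word of length $\lfloor\log_bq\rfloor$ can be extended into any chosen fiber within $\ell'$ moves. So $B_r(s)$ contains at least $q/(b\mu')$ states of every fiber. For $S=\{s\}$ and $S'=\{z\}$, the sum in (7) is therefore at least $|F|/(b\mu')$.

By (a), the backward ball of radius $\rho$ about $z$ has at least $b^\rho/\mathrm{polylog}(n)$ states when $b^\rho\le n$. For a suitable $\rho=O(\log\log n)$, some $r'\le\rho$ thus has $|F|\ge3b\mu'\ln n$. A union bound in (7) over $s$ and $r'$ has total probability at most $(\rho+1)n^{-2}$. Hence, with probability $1-o(1)$,
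$$D\le r+\rho+1\le\log_bn+O(\log\log n),$$
which proves (c). ∎
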